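# Oracle inequalities over all kernels and exact minimax constants for density estimation on the rotation group

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a density estimator on SO(3) that needs no knowledge of the density, and compare its mean integrated squared error with that of the kernel which is best for the true density. Uniformly on $L^2$-bounded sets of densities, and up to a remainder $O(1/N)$, it is within a factor $1+\varepsilon$ of the best zonal kernel and within a factor $7+\varepsilon$ of the best of all square integrable kernels. For densities in a Sobolev ball of order $s>1$ that are sufficiently close to $1$ in the supremum norm, the second factor improves to $9/4+\varepsilon$, and no estimator achieves a factor below $9/4$. We also show that Hielscher's constants, obtained for kernel estimators on known smoothness classes of small radius, are the minimax constants among all estimators for every radius. Our estimator attains all of them simultaneously.

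*Keywords:* kernel density estimation, oracle inequality, minimax risk, rotation group, singular value shrinkage.

## 1. Introduction

Orientation densities in crystallographic texture analysis are usually estimated by smoothing a sample of rotations with a kernel. We ask how well one can do without knowing which kernel suits the specimen.

Let $\lambda$ be the normalized Haar measure and let $X_1,\dots,X_N$ be independent with density $f\in L^2(\mathrm{SO}(3))$. The mean integrated squared error of an estimator $\mathcal E_N$ is $\mathrm{MISE}(\mathcal E_N)=\mathbb E\|\mathcal E_N-f\|_2^2$. A kernel is a function $\psi\in L^2(\mathrm{SO}(3))$ with integral one, and it defines the estimator

$$f^*_\psi(x)=\frac1N\sum_{i=1}^N\psi(X_i^{-1}x).$$

The kernel is *zonal* if it depends only on the rotation angle. Let $\theta_\ell(f)$ be the squared norm of the harmonic component of $f$ of degree $\ell\ge1$. The Sobolev class $\mathcal F^2_{s,S}$ consists of the densities with $\sum_\ell \ell^s(\ell+1)^s\theta_\ell(f)<S^2$. Replacing the sum by a supremum gives the class $\mathcal F^\infty_{s,S}$.

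The main theorem of Hielscher [15, Theorem 5] states that, for $s>0$ and sufficiently small $S$,

$$\lim_{N\to\infty}N^{\frac{2s}{2s+3}}\inf_\psi\sup_{f\in\mathcal F^2_{s,S}}\mathrm{MISE}(f_\psi^*)=P_{s,S}:=\Big(\frac{4s}{3(s+3)}\Big)^{\frac{2s}{2s+3}}\Big(\frac{(2s+3)S^2}{3}\Big)^{\frac3{2s+3}}.\tag{1}$$

His analysis uses zonal kernels, the optimal kernel depends on $s$ and $S$, and for general estimators only the rate is determined.

Constants of this type go back to Pinsker [21] and, for densities, to Efromovich and Pinsker [12]. Gaussian models are treated on manifolds in [17] and to higher order in [1]. On the interval and the line, blockwise shrinkage attains such constants adaptively and competes with kernels whose Fourier transform is monotone [11,22]. The unrestricted optimal kernel of Watson and Leadbetter [26] is a harder benchmark: its analogue in the Gaussian sequence model can be matched only up to a logarithmic factor [9].

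Two results are closest to ours. Klopp and Noskov [18] threshold whole eigenspaces on compact manifolds. They obtain an oracle inequality with factor 9 against a keep-or-kill benchmark for these blocks, and minimax rates for bounded densities. Matsuda [20] uses singular value shrinkage for adaptation in a Gaussian sequence model with a fixed number of columns.

We replace the worst case in (1) by a bound for each density. Put

$$R_N(f)=\inf_{\psi}\mathrm{MISE}(f_\psi^*),\qquad R^\circ_N(f)=\inf_{\psi\text{ zonal}}\mathrm{MISE}(f_\psi^*).$$

In Theorem 4 we show that a single estimator $\tilde f_N$ satisfies

$$\mathrm{MISE}(\tilde f_N)\le\min\big\{(1+\varepsilon)R_N^\circ(f),\ (7+\varepsilon)R_N(f)\big\}+\frac{K(\varepsilon,B)}N$$

whenever $\|f\|_2\le B$. No smoothness or boundedness of $f$ is needed. If $f\in\mathcal F^2_{s,S}$ with $s>1$, and $\|f-1\|_\infty$ is small enough in terms of $\varepsilon,s,S$, then 7 can be replaced by $9/4$. This covers all of $\mathcal F^2_{s,S}$ when $s>3/2$ and $S$ is small. Theorem 6 shows that $9/4$ is optimal.

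Theorem 7 gives the minimax risk, up to a factor $1\pm\varepsilon$ and a term $O(1/N)$, for every subclass of a Sobolev ball that is defined by upper constraints on the $\theta_\ell$. In particular, (1) holds for all $s,S>0$ with the infimum taken over all estimators, and $\tilde f_N$ attains it (Corollary 8). On mixtures of a fixed number of fibre textures in $\mathcal F^2_{s,S}$, the same estimator has the faster rate $N^{-s/(s+1)}$ (Corollary 9).

The method is to shrink the singular values of the empirical Fourier matrices. The thresholding argument behind the factor 7 follows [19,8]. The shrinkers behind the factor $9/4$ are those of [23,13] at low rank and of [6] at large rank. The additional ingredient is Lemma 12, by which the optimal rank one risk controls the large rank case as well. Appendix A treats Gaussian matrices, and Appendix B contains the longer proofs of Section 2.

## 2. Lower and upper bounds for the MISE

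### 2.1. The risk of the best kernel

We write $d=2\ell+1$. For real matrices, $\langle\cdot,\cdot\rangle$ and $|\cdot|$ are the Frobenius product and norm, and $\|\cdot\|$ is the operator norm. Let $D_\ell:\mathrm{SO}(3)\to\mathrm O(d)$ be the irreducible representation of degree $\ell$. The entries of the matrices $\sqrt d\,D_\ell$ form an orthonormal basis of $L^2$. With $F_\ell=\int fD_\ell\,\mathrm d\lambda$ we have

$$f=1+\sum_{\ell\ge1}d\,\langle F_\ell,D_\ell\rangle,\qquad\theta_\ell(f)=d\,|F_\ell|^2.$$

Let $\sigma_{\ell,i}\in[0,1]$ be the singular values of $F_\ell$, and put

$$Q_N(f)=\sum_{\ell\ge1}d\sum_{i=1}^d\frac{\sigma_{\ell,i}^2}{1+N\sigma_{\ell,i}^2},\qquad Q_N^\circ(\theta)=\sum_{\ell\ge1}\frac{d^2\theta_\ell}{d^2+N\theta_\ell}.$$

**Lemma 1.** *Both $Q_N(f)-R_N(f)$ and $Q_N^\circ(\theta(f))-R_N^\circ(f)$ lie in $[0,\|f\|_2^2/N]$.*

**Proof.** If $\psi$ has Fourier matrices $\Psi_\ell$, those of $f^*_\psi$ are $N^{-1}\sum_iD_\ell(X_i)\Psi_\ell$. Hence

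$$\mathrm{MISE}(f_\psi^*)=\sum_{\ell\ge1}d\Big(|F_\ell(I-\Psi_\ell)|^2+\frac{|\Psi_\ell|^2-|F_\ell\Psi_\ell|^2}N\Big).\tag{2}$$

In the basis of right singular vectors of $F_\ell$, the rows of $\Psi_\ell$ can be optimized separately. A singular value $\sigma$ contributes $d\,\sigma^2(1-\sigma^2)/(N\sigma^2+1-\sigma^2)$. This is below $d\sigma^2/(1+N\sigma^2)$ by at most $d\sigma^2/N$. Truncating the optimal $\Psi_\ell$ at a large degree shows that $R_N(f)$ is the sum of these contributions.

For zonal kernels $\Psi_\ell$ is a multiple of $I$, and the same calculation applies with every $\sigma^2$ replaced by $\theta_\ell/d^2$. □

### 2.2. A data driven estimator

For a function $\eta$ on $[0,\infty)$ with $\eta(0)=0$, the matrix $\eta(Y)$ is obtained by applying $\eta$ to the singular values of $Y$. Let $\eta_1=0,\ \eta_2=\mathrm{id},\ \eta_3,\dots$ enumerate all such functions that are continuous and piecewise linear, with finitely many rational knots and rational slopes.

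Let $N\ge2$. For each $\ell\ge1$ with $d\le N^2$ put $\delta=1/\log(d+8)$ and $n=N-\lceil\delta N\rceil\ge N/3$. Define

$$Y=\frac1{\sqrt n}\sum_{i\le n}D_\ell(X_i),\qquad Y'=\frac{\sqrt n}{N-n}\sum_{i>n}D_\ell(X_i).$$

These are independent unbiased estimators of $A=\sqrt n\,F_\ell$. Let $T$ be the event that $\|Y\|>2+\delta$ or $|Y|>(1+\delta)\sqrt d$. Among the candidates $1_T\,\eta_k(Y)$, $k\le1/\delta$, let $\hat A=\hat A_\ell$ be the first one closest to $Y'$ in Frobenius norm. We define $\tilde f_N$ as the $L^2$-projection of

$$1+\sum_{\ell\ge1,\ d\le N^2}\frac d{\sqrt n}\,\langle\hat A_\ell,D_\ell\rangle\tag{3}$$

onto the closed convex set of densities. The projection does not increase the error.

Write $Z=Y-A$. Let $\Sigma$ be its covariance operator on $\mathbb R^{d\times d}$, and let $v^2=\|\Sigma\|$. We call a sequence of triples $(f,N,\ell)$ *admissible* if $d\to\infty$, $d\le N^2$ and $\|f\|_2$ stays bounded. Along such a sequence $n/N\to1$.

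**Lemma 2.** *We always have $\mathbb EZZ^T\le I$, $\mathbb EZ^TZ\le I$, $\mathbb E|Z|^4\le Cd^2$ and $v^2\le C\|f\|_2\,d^{-1/2}$. Along an admissible sequence, $|Z|^2/d\to1$ in probability, and eventually*

$$\mathbb P\big(\|Z\|>2+\delta/2\ \text{ or }\ |Z|>(1+\delta/2)\sqrt d\big)\le d^{-10}.\tag{4}$$

**Proof.** See Appendix B. □

Let $a_1\ge\dots\ge a_d$ be the singular values of $A$. We use the notation

$$e(M)=\big(\mathbb E|M-A|^2\big)^{1/2},\qquad\Phi=\sum_i\frac{a_i^2}{1+a_i^2},\qquad\Phi^\circ=\frac{d\,|A|^2}{d+|A|^2}.$$

Note that $|A|^2/(1+|A|^2)\le\Phi\le\Phi^\circ$.

**Lemma 3.** *We have*

$$e(\hat A)\le\min_{k\le1/\delta}e\big(1_T\eta_k(Y)\big)+2v\delta^{-1}\,\mathbb P(T)^{1/2}.\tag{5}$$

*For fixed $k$, the following hold along an admissible sequence.*

1. *If $\eta_k$ vanishes on $[0,\tau]$ for some $\tau>2$, then eventually $e(\hat A)\le e(\eta_k(Y))+o(\sqrt\Phi)+d^{-5}$.*
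2. *If $\liminf|A|^2/d>0$, then $e(\hat A)\le e(\eta_k(Y))+o(\sqrt d)$.*

**Proof.** Fix a candidate $M$. Let $\xi$ be the maximum of $|\langle Y'-A,U\rangle|$ over the unit matrices $U$ pointing from $M$ to a different candidate, with $\xi=0$ if there is none. The definition of $\hat A$ gives

$$|\hat A-A|^2-|M-A|^2\le2\langle Y'-A,\hat A-M\rangle\le2\xi\big(|\hat A-A|+|M-A|\big).$$

Thus $|\hat A-A|\le|M-A|+2\xi$. Each $\langle Y'-A,U\rangle$ has conditional variance at most $v^2/\delta$, so $\mathbb E(\xi^2\mid Y)\le v^2\delta^{-2}1_T$. This proves (5).

In the first case $1_T\eta_k(Y)=\eta_k(Y)$ eventually. If $|A|\le\delta/2$, then $\mathbb P(T)\le d^{-10}$ by (4). Otherwise $\Phi\ge\delta^2/5$, so $v/\delta=o(\sqrt\Phi)$.

In the second case $|Y|^2=(|A|^2+d)(1+o_P(1))$, because $\langle A,Z\rangle$ has variance at most $v^2|A|^2$. Hence $\mathbb P(T^c)\to0$. On $T^c$ we have $|A|\le2\sqrt d+|Z|$, so $|A|^2\,\mathbb P(T^c)\le Cd\,\mathbb P(T^c)^{1/2}=o(d)$. □

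### 2.3. Oracle inequalities

**Theorem 4.** *Let $\varepsilon>0$ and $B\ge1$. There is $K=K(\varepsilon,B)$ such that, for all $N\ge2$ and all densities with $\|f\|_2\le B$,*

$$\mathrm{MISE}(\tilde f_N)\le(1+\varepsilon)R_N^\circ(f)+K/N,\tag{6}$$

$$\mathrm{MISE}(\tilde f_N)\le(7+\varepsilon)R_N(f)+K/N.\tag{7}$$

*For $s>1$ and $S>0$ there are $\kappa,K>0$, depending on $\varepsilon,s,S$, such that for all $N\ge2$ and all $f\in\mathcal F^2_{s,S}$ with $\|f-1\|_\infty\le\kappa$,*

$$\mathrm{MISE}(\tilde f_N)\le\big(\tfrac94+\varepsilon\big)R_N(f)+K/N.\tag{8}$$

If $f$ is not bandlimited, then $NR_N(f)\to\infty$ by Lemma 1, so the remainders are negligible. The theorem rests on the following bounds for a single degree.

**Lemma 5.** *Along an admissible sequence we eventually have*

$$\text{(a)}\quad e(\hat A)^2\le(1+o(1))\Phi^\circ+d^{-3},\qquad\text{(b)}\quad e(\hat A)^2\le(7+o(1))\Phi+d^{-3}.$$

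*If moreover $f\in\mathcal F^2_{s,S}$ for fixed $s>1$ and $S$, and $\|f-1\|_\infty\to0$, then*

$$\text{(c)}\quad e(\hat A)^2\le\big(\tfrac94+o(1)\big)\Phi+d^{-3}.$$

**Proof.** See Appendix B. □

**Proof of Theorem 4.** Lemma 5 holds along every admissible sequence. Hence there are $d_0$ and $\kappa\in(0,1]$ such that, for $d_0\le d\le N^2$, its bounds hold on the respective classes with $\varepsilon$ in place of $o(1)$, and $N/n\le1+\varepsilon$.

Degree $\ell$ contributes $(d/n)\,e(\hat A)^2$ to the MISE of (3). The quantities $(d/n)\Phi$ and $(d/n)\Phi^\circ$ are at most $N/n$ times the $\ell$th terms of $Q_N$ and $Q_N^\circ$. The remainders $(d/n)d^{-3}$ sum to $O(1/N)$.

For $d<d_0$ we use (5) with $\eta_2=\mathrm{id}$ and $|1_TY-A|\le|Z|+2\sqrt d$. These degrees contribute $O(1/N)$.

A degree with $d>N^2$ contributes $\theta_\ell$. Here $N\sigma_{\ell,i}^2\le B^2/N$, so $\theta_\ell$ exceeds the $\ell$th term of $Q_N$, and hence that of $Q_N^\circ$, by at most $\theta_\ell B^2/N$.

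Summing, applying Lemma 1 and renaming $\varepsilon$ completes the proof. □

### 2.4. Lower bounds for arbitrary estimators

We first show that the constant in (8) cannot be reduced.

**Theorem 6.** *Let $s,S,\kappa>0$ and $0\le c<9/4$. Then*

$$\lim_{N\to\infty}N\,\inf_{\mathcal E_N}\ \sup_{f\in\mathcal F^2_{s,S},\ \|f-1\|_\infty\le\kappa}\big(\mathrm{MISE}(\mathcal E_N)-cR_N(f)\big)=\infty.$$

**Proof.** Fix $\ell$. Let $\pi$ be the law of $A=\sqrt2\,uw^T$, where $u,w$ are independent uniform unit vectors in $\mathbb R^d$. For large $N$, all the functions $f_A=1+dN^{-1/2}\langle A,D_\ell\rangle$ belong to the class. By Lemma 1, $NR_N(f_A)\le2d/3$.

By Parseval's identity, the $\pi$-average of $N\,\mathrm{MISE}(\mathcal E_N)$ is at least

$$d\;\mathbb E_1\min_M\int|M-A|^2\prod_if_A(X_i)\,\mathrm d\pi(A),\tag{9}$$

where $\mathbb E_1$ refers to a uniform sample. Taylor's formula and the law of large numbers give, uniformly in $A$,

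$$\sum_i\log f_A(X_i)=d\Big\langle A,N^{-1/2}\sum_iD_\ell(X_i)\Big\rangle-\frac d2|A|^2+o_P(1).$$

The normalized sum converges in law to a matrix $W$ with independent $\mathcal N(0,1/d)$ entries. By Fatou's lemma, the lower limit of (9) is at least $d\,b_d$, where $b_d$ is the Bayes risk for estimating $A$ from $A+W$.

The lower limit in the theorem is therefore at least $d(b_d-2c/3)$ for every $\ell$. Lemma 14 gives $\liminf b_d\ge3/2$, and we let $\ell\to\infty$. □

Next we show that (6) is sharp on a wide range of classes. A set $\Theta$ of nonnegative sequences is *solid* if $0\le\theta'\le\theta\in\Theta$ implies $\theta'\in\Theta$. Let $\mathcal F(\Theta)$ be the set of densities with $\theta(f)\in\Theta$.

**Theorem 7.** *For $\varepsilon,s,S>0$ there is $K$ with the following property. If $\Theta$ is nonempty and solid, and $\sum_\ell\ell^s(\ell+1)^s\theta_\ell\le S^2$ on $\Theta$, then for all $N\ge2$*

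$$(1-\varepsilon)\sup_\Theta Q_N^\circ-\frac KN\le\inf_{\mathcal E_N}\sup_{\mathcal F(\Theta)}\mathrm{MISE}(\mathcal E_N)\le\sup_{\mathcal F(\Theta)}\mathrm{MISE}(\tilde f_N)\le(1+\varepsilon)\sup_\Theta Q_N^\circ+\frac KN.$$

**Proof.** See Appendix B. □

**Corollary 8.** *For a class $\mathcal F$ consider the three risks*

$$\inf_{\mathcal E_N}\sup_{\mathcal F}\mathrm{MISE}(\mathcal E_N),\qquad\inf_\psi\sup_{\mathcal F}\mathrm{MISE}(f_\psi^*),\qquad\sup_{\mathcal F}\mathrm{MISE}(\tilde f_N).$$

*Let $S>0$ be arbitrary. For $\mathcal F=\mathcal F^2_{s,S}$ with $s>0$, each is asymptotic to $P_{s,S}N^{-2s/(2s+3)}$. For $\mathcal F=\mathcal F^\infty_{s,S}$ with $s>1/2$, each is asymptotic to*

$$\frac{2^{\frac{s-2}{s+1}}\,\pi}{(s+1)\sin\frac{3\pi}{2s+2}}\;S^{\frac{6}{2s+2}}N^{-\frac{2s-1}{2s+2}}.\tag{10}$$

**Proof.** Both classes are covered by Theorem 7, the second with any Sobolev order in $(0,s-1/2)$. We have

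$$Q_N^\circ(\theta)=\min_{(c_\ell)}\sum_\ell\big((1-c_\ell)^2\theta_\ell+d^2c_\ell^2/N\big),\tag{11}$$

and by (2) the sum bounds the MISE of the kernel with $\Psi_\ell=c_\ell I$. It therefore suffices to find a saddle point of this sum and evaluate it. We may allow equality in the constraints, since $Q_N^\circ(t\theta)\ge tQ_N^\circ(\theta)$ for $0<t<1$.

For $\mathcal F^2_{s,S}$ we use Pinsker's solution. With $w_\ell=(\ell(\ell+1))^{s/2}L^{-s}$ it is

$$c_\ell=(1-w_\ell)_+,\qquad\theta_\ell=\frac{d^2}N\,(1/w_\ell-1)_+,$$

where $L$ makes the constraint an equality. Riemann sums give

$$S^2\sim\frac{4sL^{2s+3}}{(s+3)(2s+3)N},\qquad Q_N^\circ(\theta)=\frac1N\sum_\ell d^2c_\ell\sim\frac{4sL^3}{3(s+3)N}.$$

Eliminating $L$ yields $P_{s,S}$.

For $\mathcal F^\infty_{s,S}$ take $\theta_\ell=S^2(\ell(\ell+1))^{-s}$ and the minimizer in (11). Then $Q_N^\circ(\theta)\sim\int_0^\infty4S^2t^2\,(NS^2+4t^{2s+2})^{-1}\mathrm dt$, which equals (10). □

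The power of $S$ in (10) is the one obtained in the proof of [15, Theorem 6]. The statement there prints $2/(2s+2)$.

## 3. Application to crystallographic texture analysis

A *fibre texture* is a density of the form $x\mapsto h(xu)$, where $u\in\mathbb S^2$ is a fixed axis. Such densities show what is gained by competing with kernels that are not zonal.

**Corollary 9.** *Fix $s,S>0$ and $r\in\mathbb N$. Uniformly over all $f\in\mathcal F^2_{s,S}$ that are mixtures of $r$ fibre textures with arbitrary axes, $\mathrm{MISE}(\tilde f_N)=O(N^{-s/(s+1)})$.*

**Proof.** For a fibre texture, $F_\ell=F_\ell D_\ell(x)$ for all rotations $x$ about $u$. The vectors fixed by these $D_\ell(x)$ form a line, so $F_\ell$ has rank at most one. For a mixture it follows that $Q_N(f)\le CrL^2/N+S^2L^{-2s}$ for every $L\ge1$. Take $L=N^{1/(2s+2)}$ and apply (7). □

For $s>1$, zonal kernels cannot achieve this rate uniformly, even if they depend on $f$. To see this, let $L=N^{1/(2s+3)}$, and put $\theta_\ell=cL^{-2s-1}$ for $L\le\ell\le2L$ and $\theta_\ell=0$ otherwise. With the Legendre polynomials $P_\ell$, the function

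$$f(x)=1+\sum_\ell\sqrt{d\theta_\ell}\,P_\ell(u\cdot xu)$$

is a fibre texture in $\mathcal F^2_{s,S}$ if $c$ is small. Lemma 1 shows that $R_N^\circ(f)$ is of order $N^{-2s/(2s+3)}$.

Our estimator is designed for the proofs, and we have not optimized the constants $K$. We also leave open the best constant in (7) for densities far from uniform. By Theorems 4 and 6 it lies between $9/4$ and $7$.

## Appendix A. Singular value shrinkage in Gaussian noise

Throughout, $W$ is a $d\times d$ matrix with independent $\mathcal N(0,1/d)$ entries, so that $\mathbb P(\|W\|>2+t)\le e^{-dt^2/2}$. We put

$$m(a)=\begin{cases}a^2,&|a|\le1,\\2-a^{-2},&|a|>1.\end{cases}$$

Since $(2-t)(1+t)\le9/4$,

$$m(a)\le\frac94\cdot\frac{a^2}{1+a^2},\qquad\text{with equality at }a^2=2.\tag{A.1}$$

### A.1. Basic identities

Let $\check Y=\begin{pmatrix}0&Y\\Y^T&0\end{pmatrix}$. Its eigenvalues are $\pm y_i$, where the $y_i$ are the singular values of $Y$. We denote their empirical distribution by $\rho_Y$. The measure $\rho_W$ converges weakly in probability to the semicircle law $\mathrm{sc}$ on $[-2,2]$. We write $G(\zeta)=\int(\zeta-y)^{-1}\mathrm{d\,sc}(y)$.

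**Lemma 10.** *Let $\eta$ be $\Lambda$-Lipschitz with $\eta(0)=0$. Then $|\eta(Y_1)-\eta(Y_2)|\le\Lambda|Y_1-Y_2|$. If $\eta$ vanishes on $[0,\tau]$ and each of $Y_1,Y_2$ has at most $r$ singular values above $\tau$, then also $|\eta(Y_1)-\eta(Y_2)|\le\Lambda\sqrt{2r}\,\|Y_1-Y_2\|$.*

**Proof.** Extend $\eta$ to an odd function. Let $(t_i,e_i)$ and $(t'_j,e'_j)$ be the eigenpairs of $\check Y_1$ and $\check Y_2$. Then

$$2|\eta(Y_1)-\eta(Y_2)|^2=\sum_{i,j}\big(\eta(t_i)-\eta(t_j')\big)^2\langle e_i,e_j'\rangle^2.$$

Each term is at most $\Lambda^2\langle e_i,(\check Y_1-\check Y_2)e_j'\rangle^2$. In the second case, the nonzero terms lie in at most $2r$ rows and $2r$ columns. □

For the rest of this appendix, $\eta=\mathrm{id}-g$ with $g\in C_c^\infty(\mathbb R)$ odd. Put $g[y,y']=(g(y)-g(y'))/(y-y')$ and

$$\mathcal R(A)=\mathbb E|\eta(A+W)-A|^2,\qquad J(\rho)=1-2\iint g[y,y']\,\mathrm d\rho\,\mathrm d\rho+\int g^2\,\mathrm d\rho.$$

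The divergence of $Y\mapsto g(Y)$ is $\sum_ig'(y_i)+2\sum_{i\ne j}y_ig(y_i)/(y_i^2-y_j^2)$, see [7]. Gaussian integration by parts therefore gives, with $Y=A+W$,

$$\mathcal R(A)=\mathbb E|W-g(Y)|^2=d\,\mathbb EJ(\rho_Y)-\frac1d\,\mathbb E\sum_i\Big(g'(y_i)-\frac{g(y_i)}{y_i}\Big).\tag{A.2}$$

We also use the following rank one result [2,23]. Let $A=a\,uw^T$ with unit vectors $u,w$ and fixed $a>0$, and let $u_i,w_i$ be the singular vectors of $A+W$. If $a\le1$, then $y_1\to2$ in probability. If $a>1$, then in probability

$$y_1\to a+1/a,\qquad\langle u_1,u\rangle\langle w_1,w\rangle\to1-a^{-2}.\tag{A.3}$$

In both cases $y_2\le\|W\|$.

### A.2. Signals of small rank

**Lemma 11.** *Suppose that $\eta$ vanishes on $[0,\tau]$ for some $\tau>2$. For every sequence of matrices $A$ of rank $r=o(d)$,*

$$\mathcal R(A)=\sum_{i\le r}m(a_i)+\sum_{a_i>1}\big(\eta(a_i+1/a_i)-(a_i-1/a_i)\big)^2+o(r+1).$$

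**Proof.** We show that the risk is asymptotically additive in the singular values, and then identify the summands.

*Linearization.* We have $\mathcal R(0)\to0$. Only singular values above $\tau$ contribute to the last term of (A.2), so that term is $o(1)$. By interlacing, the signed measure $\nu=d(\rho_{A+W}-\rho_W)$ has a distribution function bounded by $r$. Thus

$$\Big|\int h\,\mathrm d\nu\Big|\le r\|h'\|_1.\tag{A.4}$$

Subtracting (A.2) for the zero matrix from (A.2) for $A$ gives

$$\mathcal R(A)=\mathbb E\Big(\int g^2\,\mathrm d\nu-4\iint g[y,y']\,\mathrm d\rho_W\,\mathrm d\nu-\frac2d\iint g[y,y']\,\mathrm d\nu\,\mathrm d\nu\Big)+o(1).$$

The mixed derivative of $g[y,y']$ is integrable over $\mathbb R^2$, so the third term is $O(r^2/d)$. The map $y'\mapsto\partial_yg[\cdot,y']$ is bounded and continuous into $L^1$. By (A.4) we may therefore replace $\rho_W$ by $\mathrm{sc}$ at a cost $o(r)$. Consequently

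$$\mathcal R(A)=\mathbb E\int h_0\,\mathrm d\nu+o(r+1).$$

Here $h_0$ is a fixed element of the space $\mathcal H$ of absolutely continuous functions that vanish at infinity and have finite norm $\|h'\|_1$.

*Additivity.* We claim that each $h\in\mathcal H$ has a function $t_h$ such that, for every sequence with $r=o(d)$,

$$\mathbb E\int h\,\mathrm d\nu=\sum_{i\le r}t_h(a_i)+o(r).$$

By (A.4), the functions $h$ with this property form a closed subspace. The functions $(\zeta-y)^{-1}$, $\zeta\notin\mathbb R$, span a dense subspace by the Hahn–Banach theorem. Indeed, a bounded function annihilating all $(\zeta-y)^{-2}$ has a constant Poisson integral, and so is constant. It thus suffices to take $h(y)=(\zeta-y)^{-1}$.

Write $\check A=V\Xi V^T$, where $V$ has $2r$ orthonormal columns and $\Xi=\mathrm{diag}(\pm a_i)$. With $R=(\zeta-\check W)^{-1}$,

$$(\zeta-\check A-\check W)^{-1}=R+RV(\Xi^{-1}-V^TRV)^{-1}V^TR.\tag{A.5}$$

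The singular bases of $W$ may be taken to be independent Haar matrices, independent of its singular values. So, given these values, each entry of $V^TRV-(\int h\,\mathrm d\rho_W)I$ has mean square $O(1/d)$. The same argument applies to $R^2$. Hence

$$\mathbb E|V^TRV-G(\zeta)I|^2+\mathbb E|V^TR^2V+G'(\zeta)I|^2=o(r).\tag{A.6}$$

Considering imaginary parts shows that

$$\|(\Xi^{-1}-V^TRV)^{-1}\|\le\frac{(|\zeta|+\|W\|)^2}{|\operatorname{Im}\zeta|},\qquad\|(\Xi^{-1}-G(\zeta))^{-1}\|\le\frac1{|\operatorname{Im}G(\zeta)|},$$

whatever the $a_i$ are. Taking traces in (A.5) and applying the Cauchy–Schwarz inequality, we obtain

$$2\,\mathbb E\int h\,\mathrm d\nu=-G'(\zeta)\operatorname{tr}\big(\Xi^{-1}-G(\zeta)\big)^{-1}+o(r).$$

This proves the claim.

*Identification.* Take $r=1$ and fix $a$, so that $\mathcal R(A)\to t_{h_0}(a)$. The loss is at most $C(a+\|W\|)^2(1+d\,1_{\|W\|>\tau})$, and is therefore uniformly integrable. For $a\le1$ it tends to $a^2$. For $a>1$, by (A.3), it tends to

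$$a^2+\eta(a+1/a)^2-2\eta(a+1/a)(a-1/a).$$

Since $a^2-(a-1/a)^2=m(a)$, the lemma follows. □

### A.3. Signals of arbitrary rank

Let $\mu$ be a measure on $\mathbb R$ of mass $p\in(0,1]$. Let $\rho$ be $p$ times the free convolution of $\mu/p$ with the semicircle law of variance $p$. For $t>0$ put

$$\alpha(u,t)+\mathrm i\beta(u,t)=\int\frac{\mathrm d\mu(a)}{u+\mathrm it-a},\qquad k(u,t)=-\frac{\beta(u,t)}t,\qquad b(u)=\inf\{t>0:k(u,t)\le1\}.$$

We use the following results of Biane [3]. The function $b\le1$ is continuous, and it is analytic where it is positive. The map $y(u)=u+\alpha(u,b(u))$ is an increasing homeomorphism of $\mathbb R$. The measure $\rho$ has the density $q$ given by $q(y(u))=b(u)/\pi$.

**Lemma 12.** *The free Fisher information $\mathcal I=\frac{4\pi^2}3\int q^3$ satisfies*

$$\mathcal I\ge\int(2-m)\,\mathrm d\mu-1.$$

**Proof.** Define

$$H(u,h)=\int_0^ht^2\big(k(u,t)-1\big)\,\mathrm dt=\int\Big(h-(u-a)\arctan\frac h{u-a}\Big)\mathrm d\mu(a)-\frac{h^3}3.$$

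We first prove the variational formula

$$\mathcal I=\frac8\pi\int_{\mathbb R}\max_{h\ge0}H(u,h)\,\mathrm du.\tag{A.7}$$

It was suggested by the description of the region $|t|<b(u)$ as the support of a Brown measure in [16].

Since $k$ decreases in $t$, the maximum is attained at $h=b(u)$. Where $b>0$ we have $\beta(u,b)=-b$. The Cauchy–Riemann equation $\alpha_u=\beta_t$ and an integration by parts in $t$ give

$$b^3y'-6H(u,b)=\frac{\mathrm d}{\mathrm du}\Big(b^3\alpha(u,b)-3\int_0^bt^2\alpha(u,t)\,\mathrm dt\Big).$$

The bracket is at most $2b^2$ in modulus, because $|\alpha|\le1/(2t)$. Moreover $b\to0$ at both ends of each component of $\{b>0\}$. This includes infinite ends, since $k(u,t)\to0$ as $|u|\to\infty$. Integrating over the components and using $\mathcal I=\frac4{3\pi}\int b^3y'\,\mathrm du$ proves (A.7).

Now insert $h=\sqrt{(1-u^2)_+}$ in (A.7). With $u=\cos\varphi$,

$$(u-a)\arctan\frac h{u-a}=\begin{cases}(a-\cos\varphi)\sum_{j\ge1}\dfrac{\sin j\varphi}{ja^j},&a>1,\\[2mm](\cos\varphi-a)\Big(\varphi+\sum_{j\ge1}\dfrac{a^j\sin j\varphi}j\Big)+\pi(a-u)_+,&0\le a<1.\end{cases}$$

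In both cases the integral over $u\in[-1,1]$ equals $\pi/4+\pi m(a)/8$. By symmetry and continuity this holds for all real $a$. Finally $\int h\,\mathrm du=\pi/2$ and $\int h^3\,\mathrm du=3\pi/8$, which gives the bound. □

**Lemma 13.** *For every sequence of matrices $A$ with $d\to\infty$ and every $\varepsilon>0$, there is an odd $g\in C_c^\infty(\mathbb R)$ such that $\mathcal R(A)\le\sum_im(a_i)+\varepsilon d$ along a subsequence.*

**Proof.** Pass to a subsequence along which $\rho_A$ converges vaguely to a symmetric measure $\mu$ of mass $p$. Then

$$\frac1d\sum_im(a_i)\to2-\int(2-m)\,\mathrm d\mu.$$

If $p=0$, take $g=0$.

If $p>0$, then $\rho_{A+W}\to\rho$ vaguely in probability. For $p=1$ this is the square case of [10]. In general, choose $M\to\infty$ so slowly that the restriction of $\rho_A$ to $[-M,M]$ converges weakly to $\mu$. In the singular bases of $A$, delete the rows and columns with $a_i>M$. By the Schur complement formula, this changes $d^{-1}\operatorname{tr}(\zeta-\check A-\check W)^{-1}$ by $O(1/M)$ on the event $\|W\|\le3$. The case $p=1$, rescaled, applies to the remaining matrix of size $(p+o(1))d$.

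The functions $g^2$ and $g[y,y']$ vanish at infinity, so (A.2) gives $\mathcal R(A)/d\to J(\rho)$. Put $\tilde q(y)=\mathrm{p.v.}\int q(y')(y-y')^{-1}\mathrm dy'$. We have $\iint g[y,y']\,\mathrm d\rho\,\mathrm d\rho=2\int g\tilde q\,\mathrm d\rho$, and $4\int\tilde q^2\,\mathrm d\rho=\mathcal I$ by [25]. Therefore

$$J(\rho)=1-\mathcal I+\int(g-2\tilde q)^2\,\mathrm d\rho.$$

As $\tilde q$ is odd, the last integral can be made arbitrarily small. Lemma 12 completes the proof. □

### A.4. A least favourable signal

**Lemma 14.** *The Bayes risks $b_d$ in the proof of Theorem 6 satisfy $\liminf b_d\ge3/2$.*

**Proof.** The posterior mean is equivariant under left and right orthogonal transformations. Conjugating a diagonal observation by diagonal sign matrices shows that it is a linear combination of the matrices $u_iw_i^T$. Its loss is therefore at least

$$2-2\sum_i\langle u_i,u\rangle^2\langle w_i,w\rangle^2.$$

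The first summand tends to $1/4$ by (A.3). The others add up to at most $\max_{i\ge2}\langle u_i,u\rangle^2$.

The spectral measure of $\check A+\check W$ at the vector $(u,0)$ has an atom of size $\langle u_i,u\rangle^2/2$ at $y_i$. By (A.5) and (A.6), its Cauchy transform converges in probability to $G/(1-2G^2)$. This function is bounded near $[-2,2]$, where $|G|=1$, so the limiting measure has no atom there. Since $y_i\le\|W\|\to2$ for $i\ge2$, the maximum above tends to zero in probability. □

## Appendix B. Proofs of Section 2

**Proof of Lemma 2.** We have $\mathbb EZZ^T=I-F_\ell F_\ell^T$ and $\mathbb EZ^TZ=I-F_\ell^TF_\ell$.

On a compact three-dimensional manifold, a Laplace eigenfunction $h$ with eigenvalue $\omega^2\ge1$ satisfies $\|h\|_4\le C\omega^{1/4}\|h\|_2$ by Sogge's theorem [24]. For $|M|=1$ we apply this to $h=\langle M,D_\ell\rangle$, for which $\|h\|_2^2=1/d$. This gives

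$$\operatorname{Var}\langle M,Z\rangle\le\|f\|_2\|h\|_4^2\le C\|f\|_2\,d^{-1/2}.$$

Expanding $|Z|^2$ into its diagonal and off-diagonal terms yields

$$\mathbb E|Z|^2=d-\theta_\ell/d,\qquad\operatorname{Var}|Z|^2\le16d^2/n+2v^2d.$$

Together with $v^2\le d$, this proves the assertions on $\mathbb E|Z|^4$ and $|Z|^2/d$.

For (4) we use [5, Section 2.3.2]. Let $X$ be a sum of independent centred symmetric $k\times k$ matrices of norm at most $R$. Suppose that $\|\mathbb EX^2\|\le1$ and that the covariance operator of $X$ has norm at most $v^2$. Then, outside an event of probability $Cke^{-t}$,

$$\|X\|\le2+C\big(v^{1/2}\log^{3/4}k+vt^{1/2}+R^{1/3}t^{2/3}+Rt\big).$$

We apply this to $\check Z$, with $\sqrt2\,v$ in place of $v$, $R=2/\sqrt n\le Cd^{-1/4}$ and $t=12\log d$. The error term is $O(d^{-1/12}\log d)=o(\delta)$.

Next, $|Z|=\sup_{|M|\le1}\langle M,Z\rangle$ is the supremum of an empirical process with summands bounded by $R'=2\sqrt{d/n}$. By Bousquet's inequality [4], outside an event of probability $e^{-t}$,

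$$|Z|\le\sqrt d+\sqrt{2t\big(v^2+2R'\sqrt d\big)}+R't/3=(1+o(\delta))\sqrt d.\qquad\square$$

**Proof of Lemma 5.** It suffices to prove each bound along some subsequence of any given subsequence, with an arbitrarily small constant in place of $o(1)$.

*(a)* Assume that $|A|^2/d\to t\in[0,\infty]$. If $t=0$, use Lemma 3(1) with $\eta_1=0$, noting that $|A|^2=(1+o(1))\Phi^\circ$. If $t>0$, use Lemma 3(2) and

$$e(cY)^2\le(1-c)^2|A|^2+c^2d.$$

Here we take $c$ rational and close to $t/(1+t)$, or $c=1$ if $t=\infty$.

*(b)* Take $\eta(y)=(y-\tau)_+$ with rational $\tau\in(2,3)$, and put $M=\eta(Y)$. Let $A_r=\sum_{i\le r}a_iu_iw_i^T$ retain the singular values with $a_i^2>2+\tau^2$. Let $P$ and $Q$ project onto the orthogonal complements of its column and row spaces.

The matrix $(Y-M)/\tau$ is a subgradient of the nuclear norm at $M$. On the event $\|Z\|\le\tau$, the matrix $\Gamma=\sum_{i\le r}u_iw_i^T+PZQ/\tau$ is a subgradient at $A_r$. Monotonicity of subgradients gives $\langle M-A,M-A_r\rangle\le\langle Z-\tau\Gamma,M-A_r\rangle$. By polarization,

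$$|M-A|^2\le|A_r-A|^2+|Z-\tau\Gamma|^2.$$

Lemma 2 gives $\mathbb E|Z-PZQ|^2\le2r$. Since $Z$ is centred, $\mathbb E|Z-\tau\Gamma|^2\le(2+\tau^2)r$. On the event $\|Z\|>\tau$ we use $|M-A|\le|Z|+\tau\sqrt d$ and (4). Altogether,

$$e(M)^2\le\sum_i\min(a_i^2,2+\tau^2)+Cd^{-4}\le(3+\tau^2)\Phi+Cd^{-4}.$$

Apply Lemma 3(1) with $\tau$ close to 2.

*(c)* If $\Phi\to0$, then $|A|^2=(1+o(1))\Phi$ and $\eta_1=0$ suffices. So assume that $\Phi$ is bounded away from zero.

*Reduction to Gaussian noise.* Since $\Phi\le|A|^2\le Cnd^{-1-2s}$, we have $d^{1+2s}=O(n)$. We use Zhai's theorem [27]: a normalized sum of $n$ independent, identically distributed centred vectors in $\mathbb R^k$ of norm at most $R$ is within quadratic Wasserstein distance $5\sqrt k\,R(1+\log n)/\sqrt n$ of the Gaussian with the same covariance. Here $k=d^2$ and $R=2\sqrt d$, so the distance tends to zero because $s>1$.

Further, $\|d\Sigma-I\|\le\|f-1\|_\infty+\|f-1\|_\infty^2\to0$. We may thus write

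$$Y=A+W+\Delta+\Delta',\qquad\Delta=\big((d\Sigma)^{1/2}-I\big)W,\qquad\mathbb E|\Delta'|^2\to0,$$

where the operator in brackets acts on $\mathbb R^{d\times d}$. By Anderson's inequality, $\|\Delta\|$ is stochastically dominated by $o(1)\|W\|$. By Lemma 10, dropping $\Delta'$ changes $e(\eta_k(Y))$ by $o(1)$ for fixed $k$. After passing to a subsequence, two cases remain.

*Case 1: $\liminf\Phi/d>0$.* Since $\mathbb E|\Delta|^2=o(d)$, we may drop $\Delta$ as well. Take $\eta$ from Lemma 13 and an $\eta_k$ with $\|\eta_k-\eta\|_\infty\le\varepsilon$. Then

$$e(\eta_k(Y))\le\Big(\sum_im(a_i)+\varepsilon d\Big)^{1/2}+(\varepsilon+o(1))\sqrt d.$$

The claim follows from (A.1) and Lemma 3(2).

*Case 2: $\Phi=o(d)$.* Choose a rational $\tau\in(2,3)$ and $\eta$ as in Lemma 11 such that $|\eta(y)-\sqrt{y^2-4}|\le\varepsilon$ for $y\ge2$. Let $\Lambda$ be its Lipschitz constant. Put $\gamma=(\tau-2)/4$ and $r_0=\#\{i:a_i>\gamma\}$, so that $r_0\le2\Phi/\gamma^2$.

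Fix $\beta\in(0,\gamma)$. Choose $\eta_k$ vanishing on $[0,\tau]$ with $\|\eta_k-\eta\|_\infty\le\beta$. Split $A=A'+A''$, where $A'$ retains the singular values above $\beta$. The rank of $A'$ is $O(\Phi)=o(d)$.

On the event $\{\|W\|\le2+\gamma,\ \|\Delta\|\le\gamma\}$, both $A+W+\Delta$ and $A'+W$ have at most $r_0$ singular values above $\tau$. Lemma 10 then gives

$$|\eta_k(A+W+\Delta)-\eta(A'+W)|\le\beta\sqrt{r_0}+\Lambda\sqrt{2r_0}\,(\beta+\|\Delta\|).$$

The complementary event has exponentially small probability, and there the bound holds with $d$ in place of $r_0$. So the root mean square of the left side is at most $(C_\eta\beta+o(1))\sqrt\Phi$, with $C_\eta$ independent of $\beta$.

The reflection in the column space of $A'$ fixes $A'$, reverses the sign of $A''$ and preserves the law of $W$. Hence $\mathbb E\langle\eta(A'+W)-A',A''\rangle=0$. By Lemma 11 and (A.1),

$$\mathbb E|\eta(A'+W)-A|^2=\mathcal R(A')+|A''|^2\le\big(\tfrac94+2\varepsilon^2+o(1)\big)\Phi.$$

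We apply Lemma 3(1), choosing first $\varepsilon$ and then $\beta$ small. □

**Proof of Theorem 7.** The upper bound follows from (6) and Lemma 1. For the lower bound we use the van Trees method [14]. We may assume that $\varepsilon<1/4$ and, after enlarging $K$, that $N$ is large. All estimates below are uniform in $\theta\in\Theta$.

*Truncation.* Choose $\ell_0$ such that $(d+2)/(d-1)\le1+\varepsilon$ for $\ell\ge\ell_0$, and let $L=N^{1/(2s)}$. Put $t_\ell=\min\{\theta_\ell,d^2/(\varepsilon N)\}$ for $\ell_0\le\ell\le L$, and $t_\ell=0$ otherwise. Then

$$Q_N^\circ(t)\ge\frac{Q_N^\circ(\theta)}{1+\varepsilon}-\frac KN,\qquad\sigma^2:=\sum_\ell t_\ell=O\big(N^{-\frac{2s}{2s+3}}\big).$$

*The prior.* For each $\ell$ with $t_\ell>0$, draw $h_\ell$ independently from the $d^2$-dimensional space of harmonics of degree $\ell$, with density $\pi_\ell\propto(1-\|h_\ell\|_2^2/t_\ell)_+^d$. A beta integral gives

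$$\mathbb E|\nabla\log\pi_\ell|^2=\frac{d+2}{d-1}\cdot\frac{d^4}{t_\ell}.$$

Put $h=\sum_\ell h_\ell$. Evaluation at a point is a functional of norm $d$ on the harmonics of degree $\ell$. By spherical symmetry, the even moments of $h_\ell(x)$ are thus at most those of $\mathcal N(0,t_\ell)$. It follows that $\mathbb Eh(x)^{2p}\le C_p\sigma^{2p}$ for $p\in\mathbb N$. Since $h^p$ has degree at most $pL$,

$$\mathbb E\|h\|_\infty^{2p}\le(2pL+1)^3\,\mathbb E\|h^p\|_2^2\le C_p'L^3\sigma^{2p}.$$

This tends to zero for a fixed large $p$.

We multiply the joint density by $\chi^2$, where $\chi=\min\{1,(2-\|h\|_\infty/\varepsilon)_+\}$, and renormalize. The normalizing constant tends to one. On the support of the new prior, $f=1+h$ satisfies $f\ge1-2\varepsilon$ and belongs to $\mathcal F(\Theta)$. Since $|\nabla_{h_\ell}\chi|\le d/\varepsilon=o(d^2/\sqrt{t_\ell})$, the Fisher information of the new prior in the block $h_\ell$ is at most $(1+2\varepsilon)d^4/t_\ell$.

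*The Bayes risk.* The Fisher information matrix of the sample in this block has trace $Nd^2\int f^{-1}\mathrm d\lambda\le Nd^2/(1-2\varepsilon)$. Let $U_\ell$ be the gradient in $h_\ell$ of the logarithm of the joint density of $h$ and the sample. For any estimator $\hat h_\ell$ of finite Bayes risk, integration by parts gives $\mathbb E\langle\hat h_\ell-h_\ell,U_\ell\rangle=d^2$. By the Cauchy–Schwarz inequality,

$$\mathbb E\|\hat h_\ell-h_\ell\|_2^2\ge\frac{d^4}{Nd^2/(1-2\varepsilon)+(1+2\varepsilon)d^4/t_\ell}\ge(1-2\varepsilon)\frac{d^2t_\ell}{d^2+Nt_\ell}.$$

Sum over $\ell$, take the supremum over $\theta\in\Theta$, and rename $\varepsilon$. □
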